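\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\bG}{\overline{\Gamma}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sz}{\operatorname{sz}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Fair Together: The Sample Complexity of Higher-Order\\ Demographic Parity for Set-Valued Classification}
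\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-valued classifier can include each label at the same rate in all sensitive groups while a pair of labels reveals the group with certainty. We study demographic parity of order $r$, which requires any $r$ of the $K$ labels to be jointly independent of the sensitive attribute. This imposes about $K^r$ constraints. We prove that, under a bound $\beta$ on the expected size, they can all be enforced with a sample size linear in $K$. For every fixed $r\ge2$ and large $K$, the number of unlabeled points that is necessary and sufficient to bring excess risk, unfairness and relative size violation below $\eps$ is of order $K\beta^{r-2}/\eps^{r+1}$. The procedure attaining this bound needs no distributional assumption, and it satisfies both constraints exactly in the marginal sense of conformal prediction. The linear dependence is specific to the expected size constraint: if every predicted set must have bounded size, as in top-$k$ classification, exact parity requires at least of order $K^r$ points.
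\end{abstract}

\section{Introduction}

When there are many classes and several are plausible, it is natural to predict a set of labels. \citet{DH17} proposed to minimize the probability of missing the true label under a bound $\beta$ on the expected size of the set. \citet{CDH25} added a demographic parity (DP) constraint: each label must be included with the same probability in every sensitive group. They argue that the size of the output offers a way to pay for exact fairness that is easier to interpret than a tolerance on the fairness constraint.

Their constraint treats labels one at a time, whereas the user of a prediction set reads labels together. Take four labels, two groups and $\beta=2$. Suppose that the conditional law of the label is uniform on $\{1,2\}$ for half of the first group and on $\{3,4\}$ for the other half. In the second group, let these sets be $\{1,3\}$ and $\{2,4\}$. Predicting the support has zero risk and includes each label with probability $1/2$ in each group, so it is the optimal fair classifier. Yet a user who acts when exactly one of the labels $1,2$ is present selects the whole second group and nobody from the first.

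To protect against every user who consults up to $r$ labels, one must equalize the joint law of every $r$ labels. We call this DP of order $r$. It looks statistically out of reach when $K$ is large. There are about $K^r$ probabilities to equalize, and for bounded sets a sample of size $o(K^r)$ never shows most of the combinations. We prove that a sample of size $O(K)$ is enough, and we determine the dependence on $\beta$ and on the accuracy. The reason is that an expected size constraint allows a very large set to be predicted on rare occasions, and one large set corrects the sampling error of many combinations at once.

\subsection{Related Work}

The closest work is \citet{CDH25}, which treats order $r=1$. It characterizes the oracle under a continuity assumption, bounds the violation of each constraint by $CK/\sqrt N$ from $N$ unlabeled points, and bounds a Lagrangian excess risk. Post-processing for DP with a single predicted label is studied by \citet{DEHH24} and \citet{XYZ23}. General methods for linear fairness constraints \citep{Agarwal18,XZ24} control each constraint up to an additive sampling error. Such a guarantee says little here: for sets of $\beta$ labels, a typical joint inclusion probability is at most of order $(\beta/K)^r$. That separately fair decisions need not be fair in combination was stressed by \citet{DI19}, and \citet{Cresswell25} observed disparate impact among users of prediction sets. \citet{LJS21} compare expected size and top-$k$ constraints through their optimal risks. We are not aware of earlier sample complexity results for DP of order $r\geq 2$ under an expected size constraint.

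In cryptography, equality of all marginals of order $r$ is called bounded indistinguishability \citep{BIVW16,BW17}. Our repair step follows \citet{OZ18}, who make a distribution $r$-wise uniform by mixing in a second one, and bound the mixing weight by duality and hypercontractivity. We must control the expected \emph{size} of the added sets, which calls for a different inequality. \citet{Alon07} showed that about $K^{r-1}$ random points of the cube can remain far from $r$-wise uniform. Our lower bounds rest on a related phenomenon for sparse sets.

Several other tools are borrowed. The first stage of our procedure is a drift-plus-penalty scheme \citep{Neely10}. Placing the test point inside the sample to obtain an exact guarantee comes from conformal prediction \citep{Vovk05}. The same device is used for linear constraints by \citet{DX16}, and exchangeability gives finite-sample DP in regression in \citet{Chzhen20}. Section~\ref{sec:exact} uses the completeness argument of \citet{Halmos46}; see \citet{TBR26} for the role of completeness in conformal prediction.

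\subsection{Main contributions}

{\bf i)} We measure unfairness of order $r$ by the cost, in probability and size, of removing it. We bound this cost by $\sqrt K/\beta$ times a Euclidean distance between inclusion probabilities, up to a factor depending on $r$.
{\bf ii)} We build a post-processing procedure that satisfies DP of order $r$ and the size constraint exactly, for every distribution, and reaches accuracy $\eps$ from $O(K\beta^{r-2}/\eps^{r+1})$ unlabeled points.
{\bf iii)} We prove a matching lower bound for every $r\ge2$ and for all procedures.
{\bf iv)} We show that exactly fair procedures with bounded sets need at least of order $K^r$ points. We also show that, for $r\ge4$, the bound in ii) is optimal among exactly fair procedures even when only the excess risk is counted.

\subsection{Paper Outline}

Section~\ref{sec:framework} defines the problem and explains how size is exchanged for fairness. Section~\ref{sec:procedure} gives the procedure and the minimax sample complexity. Section~\ref{sec:exact} contains the lower bounds specific to exact parity, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

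\section{General Framework}\label{sec:framework}

\subsection{Statistical setting}

Let $(X,S,Y)\in\X\times[m]\times[K]$ consist of features, a sensitive attribute with $m\ge2$ values, and a label. Write $\pi_s=\Prob(S=s)$, let $\mu_s$ be the law of $X$ given $S=s$, and put $p(B\mid x,s)=\Prob(Y\in B\mid X=x,S=s)$ for $B\subseteq[K]$. A classifier $\Gamma$ is a possibly randomized map from $\X\times[m]$ to $2^{[K]}$. The symbols $\Prob_s$ and $\E_s$ integrate over $X\sim\mu_s$ and the randomization of $\Gamma=\Gamma(X,s)$, and over nothing else. The risk and the expected size are
\[
R(\Gamma)=1-\sum_s\pi_s\,\E_s\,p(\Gamma\mid X,s),\qquad \T(\Gamma)=\sum_s\pi_s\,\E_s|\Gamma| .
\]
Throughout the paper $1\le\beta\le\sqrt K$, so the sets are small compared with the number of classes.

\begin{definition}[DP of order $r$]
A classifier $\Gamma$ is \emph{$r$-fair} if $\Prob_s(T\subseteq\Gamma)$ does not depend on $s$, for every $T\subseteq[K]$ with $1\le|T|\le r$.
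\end{definition}

By inclusion--exclusion, this says that $\Gamma\cap T$ is independent of $S$ whenever $|T|\le r$. The case $r=1$ is the definition of \citet{CDH25}. An $r$-fair classifier has the same expected size in every group. Our benchmark is
\[
R^*=\inf\{R(\Gamma)\;:\;\Gamma\text{ is $r$-fair},\ \T(\Gamma)\le\beta\}.
\]

\paragraph*{Unfairness measure.}
Let $\chi(B)=(\ind{T\subseteq B})_{1\le|T|\le r}$, and let $\chi(\tau)=\sum_B\tau(B)\chi(B)$ for a signed measure $\tau$ on $2^{[K]}$. Put $M_s(\Gamma)=\E_s\chi(\Gamma)$ and $M(\Gamma)=(M_s(\Gamma))_s$. The functions $B\mapsto\langle c,\chi(B)\rangle$ are the polynomials of degree at most $r$ in the membership indicators that vanish at $\emptyset$. With the weight $w(B)=1+|B|/\beta$, define
\begin{align*}
\|v\|_*&=\max\big\{\langle c,v\rangle\;:\;|\langle c,\chi(B)\rangle|\le w(B)\text{ for all }B\subseteq[K]\big\},\\
\U_r(\Gamma)&=\max_{s,s'}\|M_s(\Gamma)-M_{s'}(\Gamma)\|_* .
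\end{align*}
The vectors $\chi(B)$ with $1\le|B|\le r$ form a basis, so $\|\cdot\|_*$ is a norm, and $\U_r$ vanishes exactly on $r$-fair classifiers.

This measure stays informative when $K$ is large. A user who consults $r$ labels, even adaptively, accepts with a probability that is a polynomial of degree at most $r$ with values in $[0,1]$. The acceptance rates of two groups therefore differ by at most $\U_r$. Suppose next that each label has its own user, who can accept only when that label is present and who consults $r-1$ other labels. Then the \emph{sum} of the $K$ absolute differences is at most $\beta\,\U_r$.

\subsection{Exchanging size for fairness}

Linear programming duality gives
\begin{equation}\label{eq:dual}
\|v\|_*=\min\Big\{\sum_Bw(B)|\tau(B)|\;:\;\chi(\tau)=v\Big\}.
\end{equation}
Let $\sz(v)=\sum_kv_{\{k\}}$. Then $\sz(M_s(\Gamma))=\E_s|\Gamma|$ and $|\sz(v)|\le\beta\|v\|_*$. For $\eta\ge0$, let $V_\eta$ be the polyhedron of families $v=(v_s)_s$ for which there are a vector $z$ and nonnegative measures $\rho_s^0$ on $2^{[K]}$, each of mass $\eta$, with
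\begin{equation}\label{eq:V}
v_s+\chi(\rho_s^0)=z\quad\text{for all }s,\qquad \sz(z)\le\beta .
\end{equation}

\begin{proposition}[Repair]\label{prop:repair}
Let $v\in V_\eta$, with $\rho^0$ as in \eqref{eq:V}. Let $M=(M_s)_s$ be arbitrary and put $u=\sum_s\|M_s-v_s\|_*$. There are nonnegative measures $\rho_s^1$ of mass $u$, with $\|\chi(\rho_s^1)\|_*\le u$, such that the vector $z'=M_s+\chi(\rho_s^0+\rho_s^1)$ does not depend on $s$ and $\sz(z')\le\beta(1+u)$.
\end{proposition}

Apply this with $M=M(\Gamma)$. In group $s$, output each set $B$ with probability $(\rho_s^0+\rho_s^1)(B)/(1+\eta+u)$, regardless of the features, and follow $\Gamma$ with the remaining probability $1/(1+\eta+u)$. The resulting classifier is $r$-fair and has expected size at most $\beta$. Hence
\begin{equation}\label{eq:repair}
1-R^*\ \ge\ \frac{1-R(\Gamma)}{1+\eta+u}\ \ge\ 1-R(\Gamma)-\eta-u .
\end{equation}
If $\T(\Gamma)\le\beta$, we may take $\eta=0$ and let every $v_s$ be the moment vector of a group with expected size at most $\beta$. This gives $u\le(m-1)\,\U_r(\Gamma)$. Conversely, if adding nonnegative measures $\rho_s$ equalizes the moments, then $\sum_Bw(B)\rho_s(B)\ge\U_r(\Gamma)/2$ for some $s$. So $\U_r$ is, up to constants, the cost of this kind of repair.

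The next inequality is the source of the linear dependence on $K$. We write $\|\cdot\|$ for the Euclidean norm.

\begin{theorem}[Cost of repair]\label{thm:norm}
For all $r\ge1$ and all $v$,
\[
\|v\|_*\le\Lambda\|v\|,\qquad \Lambda=r\,30^r\,\frac{\sqrt K}{\beta}.
\]
\end{theorem}

The polynomial $|B|/\beta$ shows that $\Lambda$ cannot be replaced by less than $\sqrt K/\beta$. What matters is that the power of $K$ does not grow with $r$. Since
\begin{equation}\label{eq:chi}
\|\chi(B)\|^2=\sum_{j=1}^r\binom{|B|}{j}\le|B|^r,
\end{equation}
the empirical moments of $N$ bounded sets have Euclidean error $O(N^{-1/2})$, whatever $K$ is. This error can thus be repaired at cost $O(\sqrt{K/N})$.

\section{Data-Driven Procedure}\label{sec:procedure}

A \emph{procedure} returns a classifier $\hG$ from an unlabeled sample $\D_N=(X_{s,i})_{s\in[m],\,i\le N}$ of independent points $X_{s,i}\sim\mu_s$. It also receives estimates $\widehat p(\cdot\mid x,s)$ and $\widehat\pi$. These are probability distributions, built from separate data and treated as fixed. A sample from the law of $(X,S)$ reduces to this setting by conditioning on the attributes and keeping the same number of points in each group. The quantities $R(\hG)$, $\T(\hG)$, $M_s(\hG)$ and $\U_r(\hG)$ depend on $\D_N$, and $\E$ integrates over $\D_N$.

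\begin{definition}
A procedure is \emph{valid} if, for all laws $(\mu_s)_s$, the vector $\E M_s(\hG)$ does not depend on $s$ and $\E\T(\hG)\le\beta$. It is \emph{$\eps$-accurate} for a given distribution if
\[
\E R(\hG)-R^*\le\eps,\qquad \E\,\U_r(\hG)\le\eps,\qquad \E(\T(\hG)-\beta)_+\le\eps\beta .
\]
\end{definition}

Validity says that both constraints hold exactly when probabilities include the draw of the sample, as in conformal prediction. Accuracy controls their violation conditionally on the sample.

\subsection{Procedure}

Let $N=2n$ and fix $\eta\in(0,1]$. Put $L=\beta/\eta$ and $\alpha=\eta/(m\beta L^{r-1})$. The first stage learns a classifier with sets of size at most $L$ whose moments are close to $V_\eta$. We use $V_\eta$ rather than $V_0$ because the oracle may itself rely on rare large sets to be fair. The second stage removes the remaining unfairness.

\paragraph*{Stage 1: learning.}
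Start from $Q_0=(Q_{0,s})_s=0$. For $t=1,\dots,n$, set
\begin{align*}
\Gamma_t(x,s)&\in\operatorname*{arg\,max}_{|B|\le L}\Big\{\widehat\pi_s\,\widehat p(B\mid x,s)-\alpha\langle Q_{t-1,s},\chi(B)\rangle-2\alpha\|\chi(B)\|^2\Big\},\\
v^{(t)}&=\operatorname*{arg\,min}_{v\in V_\eta}\big\{\|v\|^2-\langle Q_{t-1},v\rangle\big\},\\
Q_t&=Q_{t-1}+\xi_t-v^{(t)},\qquad\text{where }\xi_t=\big(\chi(\Gamma_t(X_{s,t},s))\big)_s .
\end{align*}
Ties are broken in a fixed order. Let $\bG$ be the uniform mixture of $\Gamma_1,\dots,\Gamma_n$, and put
\[
\bar\chi(x,s)=\frac1n\sum_t\chi(\Gamma_t(x,s)),\qquad \bar v=\frac1n\sum_tv^{(t)}\in V_\eta .
\]
Fix $\rho^0$ and $z$ satisfying \eqref{eq:V} for $\bar v$.

\paragraph*{Stage 2: prediction at $(x,s)$.}
Replace $X_{s,2n}$ by $x$, and compute $\widehat M_{s'}=\frac1n\sum_{i=n+1}^{2n}\bar\chi(X_{s',i},s')$ for each group $s'$. Apply Proposition~\ref{prop:repair} to $(\widehat M,\bar v)$ to get $u$ and $\rho^1$. Output each set $B$ with probability $(\rho_s^0+\rho_s^1)(B)/(1+\eta+u)$, and output $\bG(x,s)$ with the remaining probability. This defines $\hG(x,s)$.

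\medskip
In \eqref{eq:dual} and \eqref{eq:V} we take the solutions of least Euclidean norm. Thus $u$ and the family $\rho^1$ are measurable functions of $(\widehat M,\bar v)$, and these functions do not depend on the group of the query.

\subsection{Rates of Convergence}

The quality of the preliminary estimates is measured by
\[
\mathrm{err}=\sum_s\sum_{k}\E_s\big|\widehat\pi_s\,\widehat p(\{k\}\mid X,s)-\pi_s\,p(\{k\}\mid X,s)\big| .
\]

\begin{theorem}[Upper bound]\label{thm:upper}
For every $r\ge1$, every $n\ge1$ and all estimates $(\widehat p,\widehat\pi)$, the procedure is valid. If
\[
n\ \ge\ m^2r^2\,900^r\,\frac{K\beta^{r-2}}{\eta^{r+1}},
\]
then for every distribution
\[
\E R(\hG)-R^*\le15\eta+\mathrm{err},\qquad \E\,\U_r(\hG)\le37m\eta,\qquad \E(\T(\hG)-\beta)_+\le37\eta\beta .
\]
\end{theorem}

The first bound concerns the misclassification risk itself, and no continuity assumption is made. The guarantees on the constraints do not depend on the quality of $\widehat p$. For fixed $m$, $\beta$ and $\eta$, a sample of size $K^{1+o(1)}$ suffices for every order $r=o(\log K)$.

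In all our lower bounds the procedure is given the true $p$ and $\pi$. They therefore measure only the cost of the constraints.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r\ge2$. There are $c,\eps_0>0$, depending only on $r$ and $m$, such that the following holds for $\eps\le\eps_0$ and $K\ge\beta/\eps$. There are a finite space $\X$ and fixed $p,\pi$ such that every procedure, valid or not, that is $\eps$-accurate for all $(\mu_s)_s$ has
\[
N\ \ge\ c\,\frac{K\beta^{r-2}}{\eps^{r+1}} .
\]
\end{theorem}

Let $N_r(K,\beta,\eps)$ be the least $N$ such that, for every $(\X,p,\pi)$, some procedure that knows $p$ and $\pi$ is $\eps$-accurate for all $(\mu_s)_s$. Taking $\eta=\eps/(37m)$ in Theorem~\ref{thm:upper} gives our main result.

\begin{corollary}[Minimax sample complexity]\label{cor:main}
For $r\ge2$, $\eps\le\eps_0$, $\beta\ge1$ and $K\ge\max(\beta^2,\beta/\eps)$,
\[
N_r(K,\beta,\eps)\ \asymp\ \frac{K\beta^{r-2}}{\eps^{r+1}},
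\]
with constants depending only on $r$ and $m$. This order is attained by a valid procedure.
\end{corollary}

In this range, the minimax rate is $(K\beta^{r-2}/N)^{1/(r+1)}$. Raising the order slows the rate in $N$, although the problem is finite-dimensional, but it does not change the power of $K$ in the sample size.

\section{Exact parity: bounded size versus expected size}\label{sec:exact}

We now consider valid procedures and judge them by their excess risk alone. The measure $\U_r$ plays no role in the statements of this section.

\subsection{Sets of bounded size}

\begin{theorem}[Large sets are necessary]\label{thm:cap}
Let $r\ge1$ and $L=\max(r,\lceil\beta\rceil)$. There is $c>0$, depending only on $r$, $m$ and $\beta$, with the following property. For every $K\ge4L$ there are a distribution and an $r$-fair classifier $\Gamma_0$, with $\T(\Gamma_0)=\beta$ and $|\Gamma_0|\le L$ almost surely, such that every valid procedure that never outputs more than $H\ge1$ labels satisfies:
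\begin{enumerate}
\item[(i)] if $N+1\le cK^r$, then $\E R(\hG)-R(\Gamma_0)\ge cH^{-r}$;
\item[(ii)] if $N+1\le cK^{r-\gamma}H^{-r}$ for some $\gamma\in(0,1]$, then $\E R(\hG)-R(\Gamma_0)\ge c\gamma$.
\end{enumerate}
\end{theorem}

Take an integer $\beta\ge r$ and $H=\beta$. Part (i) shows that a valid top-$\beta$ procedure needs $\Omega(K^r)$ points to approach the best fair top-$\beta$ classifier. If the bound $\beta$ is imposed only on average, $O(K)$ points suffice, against a stronger benchmark. Part (ii) shows that a generous cap does not help. To reach excess risk $\eps$ from $O(K)$ points, a valid procedure must be allowed sets of size $K^{1-1/r-O(\eps)}$.

\subsection{Sets of bounded expected size}

\begin{theorem}[Excess risk of valid procedures]\label{thm:exact}
Let $r\ge2$ and $\gamma\in(0,1/2]$. There are $c,\eps_0>0$, depending only on $r$, $m$ and $\gamma$, such that for $\eps\le\eps_0$ and $K\ge(\beta/\eps)^{2/\gamma}$ there is one distribution on which every valid procedure with $\E R(\hG)-R^*\le\eps$ has
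\[
N+1\ \ge\ c\,K\beta^{r-2}\,\eps^{-\min(r+1,\ 2r-2-2\gamma)} .
\]
\end{theorem}

For $r\ge4$ and $\gamma=1/2$, this matches Theorem~\ref{thm:upper} up to constants. The exponent $r+1$ is therefore forced by exact parity, whatever measure of unfairness one prefers. For $r=3$ the theorem gives every exponent below $4$, so the exponent in Theorem~\ref{thm:upper} is again optimal. For $r=2$ it gives the right dependence on $K$ and $\beta$, but only exponents below $2$, against $3$ in the upper bound.

\section{Conclusion}\label{sec:conclusion}

Under an expected size constraint, all combinations of $r$ labels can be made exactly fair from a sample linear in the number of classes, and the minimax sample complexity is of order $K\beta^{r-2}/\eps^{r+1}$. Under a fixed bound on the size, exact parity costs at least of order $K^r$ points. This gives quantitative support to the proposal of \citet{CDH25} to pay for exact fairness with size.

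Our results are statistical. The procedure optimizes over measures on $2^{[K]}$, and we do not know whether its guarantees can be reached in polynomial time. Parity of order $r$ does not protect against a user who consults more than $r$ labels. Finally, we have not determined the exponent of $\eps$ for valid procedures of order $2$ when only the excess risk is counted.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Appendix~\ref{app:tech} collects the tools, and the later sections follow the order of the text. The letter $C$ denotes constants that depend only on $r$, $m$ and $\gamma$ and may change from line to line.

\section{Technical Results}\label{app:tech}

We use three classical facts. If a real polynomial $P$ of degree at most $r$ is bounded by $1$ on $[-1,1]$, then $|P(x)|\le(2x)^r$ for $x\ge1$ (Chebyshev) and $|P'(0)|\le r$ (Bernstein). If $g$ has degree at most $j$ on $\{-1,1\}^U$, then $\|g\|_{L^2}\le e^j\|g\|_{L^1}$ under the uniform measure \citep[Theorem~9.22]{OD14}.

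\subsection{The model used in the lower bounds}

Let $\X=2^{[K]}$ and $\pi_s=1/m$. Let $p(\cdot\mid x,s)$ be uniform on $x$ if $x\ne\emptyset$, and uniform on $[K]$ if $x=\emptyset$. For an integer $L_s\in[\beta,K/4]$, say that $\mu_s$ has \emph{level} $L_s$ if $|X|=L_s$ with probability $\beta/L_s$ and $X=\emptyset$ otherwise. The classifier $\Id(x,s)=x$ then has expected size $\beta$ in every group.

\begin{lemma}\label{lem:stab}
If each $\mu_s$ has level $L_s$, then every classifier $\Gamma$ satisfies
\[
\frac1m\sum_s\frac{\E_s|\Gamma\sd X|}{4L_s}\ \le\ R(\Gamma)-R(\Id)+\frac1m\sum_s\frac{\E_s|\Gamma|-\beta}{2L_s}.
\]
\end{lemma}

\begin{proof}
Consider $p(x\mid x,s)-p(B\mid x,s)+(|B|-|x|)/(2L_s)$. If $|x|=L_s$, it equals $|B\sd x|/(2L_s)$. If $x=\emptyset$, it equals $|B|/(2L_s)-|B|/K\ge|B|/(4L_s)$. Take expectations.
\end{proof}

For a given procedure, draw $\mathbf X=(X_{s,i})_{s\in[m],\,i\le N+1}$, build $\hG$ from the first $N$ points of each group, and put
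\begin{equation}\label{eq:Bs}
X_s^+=X_{s,N+1},\qquad B_s=\hG(X_s^+,s),\qquad e_s=\E|B_s\sd X_s^+| .
\end{equation}
The next lemma says that a valid procedure passes even those tests that are chosen after seeing the unordered data.

\begin{lemma}\label{lem:complete}
Let the procedure be valid. Let $f_{\mathbf X}=\langle c(\mathbf X),\chi(\cdot)\rangle$, where $c$ is invariant under permutations of the $N+1$ points within each group. Then $\E f_{\mathbf X}(B_1)=\E f_{\mathbf X}(B_2)$.
\end{lemma}

\begin{proof}
The function $\mathbf x\mapsto\E[\chi(B_1)-\chi(B_2)\mid\mathbf X=\mathbf x]$ is determined by the procedure. Let $h$ be its average over within-group permutations. Validity gives $\E h(\mathbf X)=0$ for all $(\mu_s)_s$. Fix $\mathbf x$ and take $\mu_s$ proportional to $\sum_it_{s,i}\delta_{x_{s,i}}$, with $t_{s,i}>0$. After clearing denominators, $\E h(\mathbf X)$ is a polynomial in $t$ that vanishes on the positive orthant. Its coefficient of $\prod_{s,i}t_{s,i}$ is $((N+1)!)^mh(\mathbf x)$, so $h\equiv0$. By exchangeability, $\E[f_{\mathbf X}(B_1)-f_{\mathbf X}(B_2)]=\E\langle c(\mathbf X),h(\mathbf X)\rangle=0$.
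\end{proof}

\subsection{Polynomials that recognize many random sets}

Let $r\ge2$ and $L=r\ell\le K/4$, with $\ell$ a positive integer. Put $d=\lfloor K/(2L)\rfloor$ and $K'=2dL\in[K/2,K]$. Identify $[K']$ with $[r]\times[\ell]\times[d]\times\{-1,1\}$. A \emph{cell} is a set of $2d$ labels with the same first two coordinates. A \emph{transversal} $A\subseteq[K']$ contains one label from each cell, so $|A|=L$. Let $A^j$ be the part of $A$ with first coordinate $j$, and let $\bar A^j$ be obtained from $A^j$ by reversing the last coordinate. Define
\[
\phi_A(B)=\prod_{j=1}^r\frac{Z_j}{\ell},\qquad Z_j=|B\cap A^j|-|B\cap\bar A^j|,
\]
and put $\phi_\emptyset=0$. The function $\phi_A$ has degree $r$, vanishes at $\emptyset$, and is bounded by $1$. We have $1-\prod_jy_j\le\sum_j(1-y_j)$ for $y_j\in[-1,1]$, and $\ell-Z_j=|A^j\setminus B|+|B\cap\bar A^j|$. Therefore
\begin{equation}\label{eq:bump}
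\phi_A(B)\ge1-|A\sd B|/\ell .
\end{equation}
For fixed $B$ and a uniform transversal $A$, the variables $Z_j$ are independent and symmetric. In particular $\phi_A(B)$ is symmetric and has mean zero.

\begin{lemma}\label{lem:dev}
Let $\gamma\in(0,1/2]$ and $q=(r+1)/2-\gamma$. Let $(A_i)$ be finitely many independent random sets, each distributed as a mixture of $\emptyset$ and a uniform transversal, with $\sum_i\Prob(A_i\ne\emptyset)\le n$. Put $g=\sum_i\phi_{A_i}$, and fix a set $A_0$ with $|A_0|\le K^{\gamma/2}$. Then $\E g(A_0)^2\le Cn\,(|A_0|/(KL))^r$. Moreover, with probability at least $1-K^{-r-6}$,
\[
|g(B)|\le C\,\frac{|B\sd A_0|}{L}+C\sqrt{\frac{nK}{L^r}}\Big(\frac{|B|}{K}\Big)^{q}\qquad\text{for all }B\ne A_0 .
\]
\end{lemma}

\begin{proof}
Since $g(\emptyset)=0$, fix a nonempty $B$. Put $t=|B|/K$, $\omega=\min(1,4rt)$ and $h=\log(e/\omega)$, so that $h\ge\log(e/t)/C$. Let $\phi=\phi_A(B)$ for a uniform transversal $A$.

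\emph{One term.} Each $Z_j$ is a sum of $\ell$ independent symmetric variables in $\{0,\pm1\}$, one for each cell. Their probabilities of being nonzero add up to at most $\min(\ell,|B|/d)\le\ell\omega$. Hence $\E Z_j^2\le\ell\omega$ and $\E Z_j^4\le3\ell^2$, which gives
\[
\E\phi^2\le C(t/L)^r,\qquad \E\phi^4\le CL^{-2r}.
\]
The first assertion follows by independence. Also $\E e^{\lambda Z_j}\le\exp(\ell\omega(\cosh\lambda-1))$. For $x\in[0,1]$ and $\lambda=xh/2$, the bound $he^{1-h/2}\le2$ yields
\[
\omega(\cosh\lambda-1)\le\tfrac12\lambda^2\omega e^{\lambda}\le\tfrac12\lambda^2e^{1-h/2}\le\lambda x/2 .
\]
Thus $\Prob(|Z_j|\ge\ell x)\le2e^{-\ell hx^2/4}$. As $|\phi|\le\max(Z_1^2,Z_2^2)/\ell^2$, we get $\Prob(|\phi|\ge y)\le4e^{-\ell hy/4}$ for all $y\geq0$, and so $\E e^{\ell h|\phi|/8}\le5$. Put $\kappa=\gamma/r$ and $\theta_0=\kappa\ell h/16$. For $0\le\theta\le\theta_0$, H\"older's inequality gives
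\[
\E\big[\phi^2e^{\theta|\phi|}\big]\le(\E\phi^2)^{1-\kappa}(\E\phi^4)^{\kappa/2}\big(\E e^{2\theta|\phi|/\kappa}\big)^{\kappa/2}\le Ct^{r-\gamma}L^{-r}.
\]

\emph{The sum.} By symmetry, $\E e^{\pm\theta\phi}\le1+\frac12\theta^2\E[\phi^2e^{\theta|\phi|}]$. Therefore $\E e^{\pm\theta g(B)}\le e^{\theta^2\sigma^2/2}$ for $0\le\theta\le\theta_0$, with $\sigma^2=Cnt^{r-\gamma}L^{-r}$. Chernoff's bound with $\theta=\min(\theta_0,\sqrt{2\zeta}/\sigma)$ gives, for $\zeta>0$,
\[
\Prob\big(|g(B)|>\sigma\sqrt{2\zeta}+2\zeta/\theta_0\big)\le2e^{-\zeta}.
\]

\emph{Union bound.} Let $k=|B\sd A_0|\ge1$ and $\zeta=(r+8)k\log(eK/k)$. At most $(eK/k)^k$ sets have a given value of $k$, and $k\log(eK/k)\ge\log(eK)$. The total failure probability is thus at most $2K(eK)^{-r-7}\le K^{-r-6}$.

It remains to bound the two terms. Since $|B|\le2\max(k,K^{1/4})$, we have $\log(eK/k)\le C\log(e/t)$, and so $\zeta/\theta_0\le Ck/L$. Since $k\le|B|+K^{\gamma/2}$ and $t\ge1/K$,
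\[
\zeta\le CK(k/K)^{1-\gamma/2}\le CK\big(t^{1-\gamma/2}+K^{-(1-\gamma/2)^2}\big)\le CKt^{1-\gamma}.
\]
Hence $\sigma^2\zeta\le CnKL^{-r}t^{2q}$.
\end{proof}

\section{Proof of Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Let $\tau_s=\tau_s^+-\tau_s^-$ attain the minimum in \eqref{eq:dual} for $M_s-v_s$. The measure $\tau_s^-+\sum_{s'\ne s}\tau_{s'}^+$ integrates $w$ to at most $u$. Its mass, and the norm $\|\cdot\|_*$ of its image under $\chi$, are therefore at most $u$. Define $\rho_s^1$ by adding an atom at $\emptyset$ that brings the mass to $u$. As $\chi(\emptyset)=0$,
\[
M_s+\chi(\rho_s^0+\rho_s^1)=z+\sum_{s'}\chi(\tau_{s'}^+).
\]
The right-hand side $z'$ does not depend on $s$, and $\sz(z')\le\beta+\beta u$ because $|B|\le\beta w(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $c$ satisfy $|\langle c,\chi(B)\rangle|\le w(B)$ for all $B$. It suffices to show that $\|c\|\le\Lambda$. We first prove that every nonempty $U\subseteq[K]$ satisfies
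\begin{equation}\label{eq:mixed}
\sum_{k\in U}\Big(\sum_{T:\,k\in T\subseteq U}c_T^2\Big)^{1/2}\le a_r\,w(U),\qquad a_r=\frac{r\,30^r}{3}.
\end{equation}
This is a mixed-norm inequality in the style of \citet{Littlewood30}. We derive it by restricting to lines, as \citet{FHKL16} do for $L_1$ influences.

The multilinear polynomial $f(y)=\sum_{T\subseteq U}c_T\prod_{k\in T}y_k$ is bounded by $w(U)$ on $\{0,1\}^U$, hence on $[0,1]^U$. For $y\in[-2,2]^U$, the polynomial $t\mapsto f\big(\frac12\mathbf 1+\frac t5(y-\frac12\mathbf 1)\big)$ is bounded by $w(U)$ on $[-1,1]$. Chebyshev's bound at $t=5$ gives $|f(y)|\le10^rw(U)$. Now let $y,y'\in\{-1,1\}^U$ and apply Bernstein's bound to $t\mapsto f(y+ty')$. Maximizing over $y'$, we get
\[
\sum_{k\in U}|\partial_kf(y)|\le r\,10^rw(U).
\]
Average over $y\in\{-1,1\}^U$. Each $\partial_kf$ has degree at most $r-1$, so $\|\partial_kf\|_{L^2}\le3^{r-1}\|\partial_kf\|_{L^1}$. By Parseval's identity, $\|\partial_kf\|_{L^2}^2=\sum_{T:\,k\in T\subseteq U}c_T^2$. This proves \eqref{eq:mixed}.

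By \eqref{eq:mixed}, every nonempty $U$ contains a label $k$ with
\[
\sum_{T:\,k\in T\subseteq U}c_T^2\le a_r^2\Big(\frac1{|U|}+\frac1\beta\Big)^2 .
\]
Start from $U=[K]$, remove such a label, and repeat. Each $T$ is counted exactly once, when its first label is removed. Since $\beta^2\le K$,
\[
\|c\|^2\le a_r^2\sum_{j=1}^K\Big(\frac1j+\frac1\beta\Big)^2\le2a_r^2\Big(2+\frac K{\beta^2}\Big)\le6a_r^2\frac{K}{\beta^2}\le\Lambda^2 .\qedhere
\]
\end{proof}

\section{Proof of Section~\ref{sec:procedure}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replacing $(p,\pi)$ by $(\widehat p,\widehat\pi)$ changes every risk by at most $\mathrm{err}/2$. It does not change the feasible set in the definition of $R^*$, because an $r$-fair classifier has the same expected size in all groups. Our bounds on the constraints will be proved group by group. We may therefore assume that $(\widehat p,\widehat\pi)=(p,\pi)$.

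\emph{Step 1: validity.} Condition on the first half of the sample, and let the query be $X\sim\mu_s$. After the replacement, the second half consists of $n$ independent points from each group, whatever $s$ is. So the law of $\widehat M$ does not depend on $s$, and by exchangeability
\begin{equation}\label{eq:exch}
\E\big[\bar\chi(X,s)\mid\text{first half},\ \widehat M\big]=\widehat M_s .
\end{equation}
It follows that
\[
\E M_s(\hG)=\E\bigg[\frac{\widehat M_s+\chi(\rho_s^0+\rho_s^1)}{1+\eta+u}\bigg].
\]
By Proposition~\ref{prop:repair}, this does not depend on $s$, and its image under $\sz$ is at most $\beta$.

\emph{Step 2: the first stage.} Put $G=m\beta L^{r-1}$. Then $\alpha G=\eta$, and the hypothesis on $n$ reads
\begin{equation}\label{eq:n}
n\ge m\Lambda^2G/\eta^2 .
\end{equation}
Let $\Gamma$ be $r$-fair with $\T(\Gamma)\le\beta$. Let $\Gamma^\circ$ equal $\Gamma$ when $|\Gamma|\le L$, and $\emptyset$ otherwise. Markov's inequality gives $\Prob_s(|\Gamma|>L)\le\eta$, so $R(\Gamma^\circ)\le R(\Gamma)+\eta$. Also $v^\circ=M(\Gamma^\circ)$ lies in $V_\eta$: in \eqref{eq:V}, use the law of $\Gamma$ in group $s$ restricted to sets larger than $L$, completed by an atom at $\emptyset$. By \eqref{eq:chi},
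\[
\|v^\circ\|^2\le\sum_s\E_s\|\chi(\Gamma^\circ)\|^2\le G .
\]
The update of $Q_t$ gives
\[
\tfrac12\|Q_t\|^2-\tfrac12\|Q_{t-1}\|^2\le\langle Q_{t-1},\xi_t-v^{(t)}\rangle+\|\xi_t\|^2+\|v^{(t)}\|^2 .
\]
Given the first $t-1$ rounds, $\Gamma_t$ and $v^{(t)}$ are fixed and $\xi_t$ has mean $M(\Gamma_t)$. The conditional expectation of $R(\Gamma_t)+\alpha\|\xi_t\|^2+\frac\alpha2(\|Q_t\|^2-\|Q_{t-1}\|^2)$ is therefore at most
\[
\Big\{R(\Gamma_t)+\alpha\langle Q_{t-1},M(\Gamma_t)\rangle+2\alpha\sum_s\E_s\|\chi(\Gamma_t)\|^2\Big\}+\alpha\Big\{\|v^{(t)}\|^2-\langle Q_{t-1},v^{(t)}\rangle\Big\}.
\]
By their definitions, replacing $\Gamma_t$ and $v^{(t)}$ by $\Gamma^\circ$ and $v^\circ$ can only increase the two braces. The inner products then cancel, which leaves at most $R(\Gamma^\circ)+3\alpha G\le R(\Gamma)+4\eta$. Average over $t$ and take the infimum over $\Gamma$:
\begin{equation}\label{eq:drift}
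\E R(\bG)+\frac\alpha n\sum_t\E\|\xi_t\|^2+\frac{\alpha}{2n}\E\|Q_n\|^2\le R^*+4\eta .
\end{equation}
We have $n(M(\bG)-\bar v)=Q_n-\sum_t(\xi_t-M(\Gamma_t))$, and the last sum is a martingale. Hence
\[
n^2\,\E\|M(\bG)-\bar v\|^2\le2\E\|Q_n\|^2+2\sum_t\E\|\xi_t\|^2 .
\]
Put $y=\Lambda\big(m\,\E\|M(\bG)-\bar v\|^2\big)^{1/2}$. By \eqref{eq:n}, $\alpha n\ge m\Lambda^2/\eta$, so \eqref{eq:drift} yields
\begin{equation}\label{eq:y}
\E R(\bG)-R^*+\frac{y^2}{4\eta}\le4\eta .
\end{equation}
Let $u_0=\sum_s\|M_s(\bG)-\bar v_s\|_*$. Theorem~\ref{thm:norm} and the Cauchy--Schwarz inequality give $\E u_0\le y$. Then \eqref{eq:repair} gives $\E R(\bG)-R^*\ge-\eta-y$. Inserting this in \eqref{eq:y}, we find $y^2\le20\eta^2+4\eta y$, so $y\le7\eta$. We have shown that
\begin{equation}\label{eq:stage1}
\E R(\bG)\le R^*+4\eta,\qquad \E u_0\le7\eta .
\end{equation}

\emph{Step 3: risk.} Since $\sz(\bar v_s)\le\beta$, we have $\sum_s\E_s|\bG|\le\beta(m+u_0)$. By independence, \eqref{eq:chi} and \eqref{eq:stage1},
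\[
\E\|\widehat M-M(\bG)\|^2\le\frac{L^{r-1}\beta(m+7)}{n}\le\frac{9G}{n}.
\]
Thus $\E u\le\E u_0+3\Lambda\sqrt{mG/n}\le10\eta$. In each group, the second stage departs from $\bG$ with probability at most $\eta+\E u\le11\eta$. With \eqref{eq:stage1}, this gives $\E R(\hG)\le R^*+15\eta$.

\emph{Step 4: constraints given the sample.} Fix $s$, let $X\sim\mu_s$, and put $a=\bar\chi(X,s)+\chi(\rho_s^0)$. Given $\D_N$ and $X$, the mean of $\chi(\hG(X,s))$ is $(a+\chi(\rho_s^1))/(1+\eta+u)$, and
\[
\bigg\|\frac{a+\chi(\rho_s^1)}{1+\eta+u}-\frac a{1+\eta}\bigg\|_*\le\frac{u\,(1+\|a\|_*)}{1+\eta+u}.
\]
The vector $a$ is the image under $\chi$ of a nonnegative measure of mass $1+\eta$. So $\|a\|_*\le1+\eta+\sz(a)/\beta$. By \eqref{eq:exch}, the mean of $\sz(a)$ given the first half and $\widehat M$ is $\sz(z+\widehat M_s-\bar v_s)\le\beta(1+u)$. The last display therefore has expectation at most $3\E u\le30\eta$.

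The mean of $a$ given $\D_N$ is $z+M_s(\bG)-\bar v_s$. Jensen's inequality and \eqref{eq:stage1} now give
\[
\E\,\Big\|M_s(\hG)-\frac z{1+\eta}\Big\|_*\le37\eta\qquad\text{for every }s .
\]
The unfairness $\U_r(\hG)$ is at most the sum of these $m$ norms. Since $\sz(z)\le\beta$, the quantity $(\T(\hG)-\beta)_+$ is at most $\beta$ times their average under the true weights $\pi$. This proves the last two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in the model of Appendix~\ref{app:tech}. Let $\delta\in(0,1/4]$ be a small constant, to be fixed at the end. No constant $C$ depends on $\delta$. Put $\eps_0=\delta^2/(2r)$, let $L=r\ell$ be the largest multiple of $r$ not exceeding $\delta\beta/\eps$, and let $\eta=\beta/L$. Then
\begin{equation}\label{eq:param}
\eps\le\delta\eta\le2\eps,\qquad \eta\le\delta,\qquad L\le K/4 .
\end{equation}
Let $\mu$ be the law of a set that is a uniform transversal with probability $\eta$, and is empty otherwise. Put $n=\lceil KL^r/\beta^2\rceil\le K^{r+1}$. Draw independent uniform transversals $A_1,\dots,A_n$ and define a random instance by
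\[
\mu_1=(1-\eta)\delta_\emptyset+\frac\eta n\sum_{i=1}^n\delta_{A_i},\qquad \mu_s=\mu\quad(s\ge2).
\]
All groups have level $L$. In this proof, $\E$ also integrates over the $A_i$.

Suppose that a procedure with $N\le n/(4\eta)$ is $\eps$-accurate on every such instance. We derive a contradiction. This proves the theorem, because $n/(4\eta)\ge K\beta^{r-2}\eta^{-r-1}/4$ and $\eta\le2\eps/\delta$.

\emph{Step 1: the procedure is close to the identity.} Let $u=\|M_1(\Id)-M_2(\Id)\|_*$. By Theorem~\ref{thm:norm} and \eqref{eq:chi}, $\E u\le\Lambda\eta\sqrt{L^r/n}\le C\eta$. Apply \eqref{eq:repair} to $\Id$ and the family $v\in V_0$ with $v_s=M_2(\Id)$ for all $s$. Since $1-R(\Id)=\eta$, we get $1-R^*\ge\eta/(1+u)$. Hence $\E[R^*-R(\Id)]\le C\eta^2$. With the notation \eqref{eq:Bs}, Lemma~\ref{lem:stab} and accuracy give
\[
\frac{e_1}{4mL}\le\eps+C\eta^2+\frac{\eps\eta}2\le C\delta\eta .
\]
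So $e_1/\ell\le\eta/4$ if $\delta$ is small enough.

\emph{Step 2: the unseen sets reveal the group.} Generate the sample of group~$1$ by drawing $N$ indices in $\{0,\dots,n\}$ independently of the $A_i$, with $0$ standing for $\emptyset$. Let $J$ be the set of nonzero indices drawn, so that $\E|J|\le\eta N\le n/4$. Given the indices and $\D_N$, the classifier $\hG$ is fixed, and the sets $(A_i)_{i\notin J}$ are still independent uniform transversals. Put
\[
g=\sum_{i\in[n]\setminus J}\phi_{A_i},\qquad D=\E_1g(\hG)-\E_2g(\hG).
\]
Expand $D$ using the definitions of $g$ and $\mu_1$. A term $\phi_{A_i}(\hG(x,s))$ has mean zero whenever its input $x$ is conditionally independent of $A_i$. Only the diagonal terms remain, and \eqref{eq:bump} gives
\[
\E D=\frac\eta n\,\E\sum_{i\in[n]\setminus J}\phi_{A_i}\big(\hG(A_i,1)\big)\ge\eta\Big(1-\frac{\E|J|}n\Big)-\frac{e_1}\ell\ge\frac\eta2 .
\]

\emph{Step 3: $g$ is an admissible test.} Apply Lemma~\ref{lem:dev} conditionally, with $\gamma=1/2$ and $A_0=\emptyset$. Here $q=r/2\ge1$ and $\sqrt{nK/L^r}\le2K/\beta$. So, with probability at least $1-K^{-r-6}$, we have $|g(B)|\le C|B|/\beta$ for all $B$, and then $D\le C\,\U_r(\hG)$. In every case $|D|\le2n\le2K^{r+1}$. Using $\eta\ge1/K$, we obtain
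\[
\frac\eta2\le\E D\le C\eps+2K^{-5}\le C\delta\eta+\frac\eta4 .
\]
This is false when $\delta$ is small enough.
\end{proof}

\section{Proof of Section~\ref{sec:exact}}

We use the model of Appendix~\ref{app:tech} and the notation \eqref{eq:Bs}. A valid procedure has $\E|B_s|\le\beta$ for every $s$, so Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:stabvalid}
\sum_s\frac{e_s}{4mL_s}\le\E R(\hG)-R(\Id).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
In every group, let $X$ be a uniform $L$-subset of $[K]$ with probability $\eta=\beta/L$, and empty otherwise. Take $\Gamma_0=\Id$. Let $f(B)$ count the $r$-subsets of $B$ that lie in at least one of $X_{1,1},\dots,X_{1,N+1}$. Lemma~\ref{lem:complete} gives $\E f(B_1)=\E f(B_2)$. Since $f(B_1)\ge1$ when $B_1=X_1^+\ne\emptyset$, we have $\E f(B_1)\ge\eta-e_1$. In both cases of the theorem $N+1\le cK^r$, so independence gives
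\[
\E f(X_2^+)\le(N+1)L^r(L/K)^r\le cL^{2r}.
\]
We claim that, with probability at least $1-K^{-r}$,
\begin{equation}\label{eq:lip}
f(B)\le f(X_2^+)+\Theta\,|B\sd X_2^+|\qquad\text{whenever }|B|\le H,
\end{equation}
where $\Theta=H^r$ in case (i), and $\Theta=(r+2)L^r(L+1)/\gamma$ in case (ii).

In case (i), this holds surely because $f(B)\le H^r$. In case (ii), fix $B$ with $|B|=k\in[1,H]$, and let $W_B$ be the number of indices $i$ with $|B\cap X_{1,i}|\ge r$. It is binomial, with mean at most $(N+1)(HL/K)^r\le K^{-\gamma}$ if $c\le L^{-r}$. Hence $\Prob(W_B\ge y)\le K^{-\gamma y}$ for all $y>0$. By a union bound, $W_B\le(r+2)|B|/\gamma$ for all such $B$, except with probability $\sum_{k\ge1}K^kK^{-(r+2)k}\le K^{-r}$. Now $f(B)\le L^rW_B$, and $|B|\le(L+1)|B\sd X_2^+|$ when $B\ne X_2^+$. This proves \eqref{eq:lip}.

We always have $f\le(N+1)L^r\le cL^rK^r$. Therefore
\[
\eta-e_1\le\E f(B_2)\le cL^{2r}+\Theta e_2+cL^r .
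\]
For small $c$ this gives $e_1+e_2\ge\eta/(2\Theta)$. By \eqref{eq:stabvalid}, $\E R(\hG)-R(\Id)\ge\eta/(8mL\Theta)$. Both assertions follow after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $\delta$, $\eps_0$, $L$, $\eta$ and $\mu$ as in the proof of Theorem~\ref{thm:lower}, with $\delta$ now allowed to depend on $\gamma$. In addition to \eqref{eq:param}, we have $L\le K^{\gamma/2}$ and $K\ge(L/\delta)^4$. Let $\mu_1=\mu$, which has level $L_1=L$. For $s\ge2$, let $\mu_s$ have level $L_s=\lceil\beta\rceil\le L$, with nonempty values uniform among the $L_s$-subsets of $[K']$. Consider a valid procedure with excess risk at most $\eps$ on this distribution.

\emph{Step 1: the identity is almost fair.} In every group, each label of $[K']$ belongs to $X$ with probability $\beta/K'$. For $|T|=j$, the probabilities $\Prob_s(T\subseteq X)$ are at most $(\beta/L_s)(L_s/K')^j$, and they add up to at most $(\beta/L_s)L_s^j$. Let $v_s$ keep the singleton coordinates of $M_s(\Id)$ and set the others to zero. Then $v\in V_0$ and
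\[
\|M_s(\Id)-v_s\|^2\le\frac{\beta^2}{L_s^2}\sum_{j\ge2}\Big(\frac{L_s^2}{K'}\Big)^j\le C\,\frac{\beta^2L^2}{K^2}.
\]
By Theorem~\ref{thm:norm} and \eqref{eq:repair}, $R^*-R(\Id)\le CL/\sqrt K\le C\delta\eta$. Now \eqref{eq:stabvalid} gives
\begin{equation}\label{eq:e}
e_1\le C\delta\beta,\qquad e_2\le C\delta\eta\beta .
\end{equation}

\emph{Step 2: little size is left for large sets.} If $\delta$ is small enough, then
\[
\E|B_2|^2\le2\lceil\beta\rceil^2+2Ke_2\le8\beta^2+C\delta\eta\beta K\le\eta\beta K .
\]
The same bound holds for $B_1$ by validity, since $|B|^2$ has degree $2\le r$. Let $q=(r+1)/2-\gamma\ge1$ and $a=\min(q-1,1)$. Interpolating with $\E|B_s|\le\beta$ when $q\le2$, and using $|B_s|\le K$ when $q>2$, we obtain
\begin{equation}\label{eq:moment}
\E\big[(|B_s|/K)^q\big]\le\eta^a\beta/K,\qquad s=1,2 .
\end{equation}

\emph{Step 3: a test that the procedure fails.} Put $n=\eta(N+1)$, and suppose that
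\begin{equation}\label{eq:small}
n\le\delta^2KL^{r-2}\eta^{-2a}.
\end{equation}
Since $\eta\ge1/L$ and $K\ge L^4$, this implies
\begin{equation}\label{eq:three}
\sqrt{nK/L^r}\cdot\eta^a\beta/K\le\delta\eta,\qquad \sqrt{n/K^r}\le\delta\eta,\qquad N+1\le K^{r+2}.
\end{equation}
Let $g_1=\sum_{i\le N}\phi_{X_{1,i}}$ and $g_2=g_1+\phi_{X_1^+}$. For $s=1,2$, the function $g_s$ is independent of $X_s^+$. Apply Lemma~\ref{lem:dev} to $g_s$ conditionally on $X_s^+$, with $A_0=X_s^+$. Its bound is uniform in $B$, so it applies to $B_s$ even though $B_s$ depends on the sample. On the event $B_s=X_s^+$ we use the second moment bound of the lemma, and on its failure event we use $|g_s|\le N+1$. With \eqref{eq:e}, \eqref{eq:moment} and \eqref{eq:three}, this gives
\[
\E|g_s(B_s)|\le C\sqrt{\frac n{K^r}}+C\,\frac{e_s}L+C\sqrt{\frac{nK}{L^r}}\;\E\Big[\Big(\frac{|B_s|}K\Big)^q\Big]+\frac{N+1}{K^{r+6}}\le C\delta\eta .
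\]
The function $g_2$ is symmetric in the $N+1$ points of group~$1$. By Lemma~\ref{lem:complete}, $\E g_2(B_1)=\E g_2(B_2)$. Therefore
\[
\E\phi_{X_1^+}(B_1)=\E g_2(B_2)-\E g_1(B_1)\le C\delta\eta .
\]
On the other hand, \eqref{eq:bump} and \eqref{eq:e} show that the left-hand side is at least $\eta-e_1/\ell\ge(1-C\delta)\eta$. For small $\delta$ this is a contradiction, so \eqref{eq:small} fails and
\[
N+1>\delta^2K\beta^{r-2}\eta^{-(r-1+2a)} .
\]
Finally $\eta\le2\eps/\delta$ and $r-1+2a=\min(r+1,\,2r-2-2\gamma)$, which proves the theorem.
\end{proof}

\end{document}
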